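\documentclass[reqno,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bd}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\RSS}{RSS}
\DeclareMathOperator{\hit}{hit}

\title[An exact criterion for learning sparse networks]{Learning Sparse Networks from Gaussian Free Fields: an Exact Criterion for the Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

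\begin{abstract}
We determine how many samples of a Gaussian Free Field (GFF) are needed to learn the bulk of any given sparse weighted network. The answer is read off from the effective resistance $R$. For a fixed number $n$ of samples, the neighbours of a typical vertex $v$ can be confined to a list of bounded length if and only if $\sum_u(1+R(u,v))^{-n/2}$ stays bounded. If the sum diverges, no estimator finds even one neighbour. For growing $n$, the sample complexity is the volume growth exponent of $R$ up to a constant factor, and there is an all-or-nothing transition at exactly twice this exponent whenever balls of bounded radius are small. One pair of polynomial time estimators attains these limits on every sparse network. It follows that ill-conditioning helps, and that the customary $\log d$ samples on $d$ vertices are often unnecessary. For small mass, a path needs exactly $3$ samples, a uniform random tree exactly $5$, and the giant component of the Erd\H{o}s--R\'enyi graph $G(m,(1+m^{-a})/m)$, $0<a<1/3$, exactly $\lceil 2/a\rceil-2$. Every planar network of bounded degree is recovered almost exactly from $(2+o(1))\log d/\log\log d$ samples, and the constant $2$ is optimal.
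\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Gaussian Free Fields and effective resistance}
Let $G$ be a weighted network on a set $V$ of $d$ vertices, with Laplacian $\bd L$. We normalise the weights so that $w_{uv}\ge1$ on every edge, and write $N(v)$ for the set of neighbours of $v$. The Gaussian Free Field on $G$ with mass $\mu\in(0,1]$ is the random vector
\[
\bd X\sim\mathcal N(\bd 0,\bd\Sigma),\qquad \bd\Sigma^{-1}=\bd\Theta:=\bd L+\mu\bd I .
\]
It is a Gaussian Graphical Model (GGM), and it is ill-conditioned when $\mu$ is small. Its increments define
\[
R(u,v):=\Var\bigl(\bd X(u)-\bd X(v)\bigr),\qquad B(v,r):=\{u\in V: R(u,v)\le r\}.
\]
The quantity $R$ is the effective resistance in the network obtained by joining every vertex to an extra ground vertex with conductance $\mu$. In particular $R$ is a metric, it is at most $1$ across every edge, and it can only decrease when a weight or the mass is increased \cite{LP}.

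\subsection{Learning networks from few samples}
Ghosh, Mukherjee, Tran and Gangopadhyay \cite{GMTG} studied the estimation of $G$ from independent copies $\bd X_1,\dots,\bd X_n$ of the field, with an emphasis on small mass. They constructed a Fourier analytic estimator and analysed it on Erd\H{o}s--R\'enyi graphs $G(d,p)$ above the connectivity threshold, for $n\gg d^4p^{-2}\log d$. They proposed sparse and otherwise structured networks as a direction in which better rates should be sought.

We take up this question in its strongest form: given a particular sparse network, what is the least number of samples from which it can be learned? We ask for the neighbourhoods of most vertices. Exact recovery of all of them is governed by the single least favourable vertex, and this conceals the role of the geometry.

\subsection{A survey of earlier work}

\subsubsection{Exact recovery}
Neighbourhood regression \cite{MB}, the Graphical Lasso \cite{RWRY} and CLIME \cite{CLL} recover a GGM of bounded degree from $O(\log d)$ samples under conditioning assumptions. Misra, Vuffray and Lokhov \cite{MVL} removed these assumptions. Kelner, Koehler, Meka and Moitra \cite{KKMM} did so in fixed polynomial time for a class containing the GFF. They also showed that the worst case sample complexity of attractive models with partial correlations at least $\kappa$ on the edges is of order $\kappa^{-2}\log d$, matching the lower bound of \cite{WWR}.

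\subsubsection{Approximate recovery}
Allowing a fraction of errors does not remove the logarithm in the worst case. This was shown by Anandkumar, Tan, Huang and Willsky \cite{ATHW} for walk-summable models on random graphs, and by Scarlett and Cevher \cite{SC} for Ising models. Pavez \cite{Pav} proved that the Laplacian constrained likelihood estimator is consistent in a per-vertex loss when $n\gg\log d$. We know of no earlier characterisation of the sample complexity of an individual network.

\subsubsection{Planted structures and random point sets}
Sharp thresholds are known for hidden graphs observed through independent edge weights \cite{DWXY,HL}, and there are related results for matching a Gaussian point set to a noisy copy \cite{KNW}. In our problem the $n$ samples form a strongly dependent set of $d$ points in $\RR^n$. For a path this set is essentially the range of a random walk, and for a random tree that of a branching random walk. For lattice walks these ranges have linear size exactly when $n\ge3$ \cite{DE} and $n\ge5$ \cite{BC,LGL}, respectively.

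\subsection{Our contributions and future directions}
We show that learning at a vertex $v$ is governed by the sum
\begin{equation}\label{eq:zeta}
\zeta_v(n):=\sum_{u\in V}\bigl(1+R(u,v)\bigr)^{-n/2}.
\end{equation}
For fixed $n$, boundedness of this sum is necessary and sufficient (Theorem~\ref{thm:fixed}). This includes the critical cases, where the sum may diverge arbitrarily slowly. For large $n$ the same comparison of volume with $r^{n/2}$ is expressed through the growth exponent
\begin{equation}\label{eq:delta}
\delta_K(v):=\max_{r\ge K}\frac{\log|B(v,r)|}{\log r},\qquad K\ge e,
\end{equation}
and the threshold is $2\delta_K(v)$ (Theorem~\ref{thm:large}). Neither theorem assumes any homogeneity, volume doubling or conditioning. The estimators use at most a degree parameter, whereas the lower bounds hold even if the network is known up to the names of its vertices.

Both \eqref{eq:zeta} and \eqref{eq:delta} are nondecreasing in $\mu$. Thus the ill-conditioned regime is the one in which the fewest samples are needed. Section~\ref{sec:models} computes the thresholds for Erd\H{o}s--R\'enyi giant components, paths, random trees and planar networks.

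The upper bounds rest on known ideas. Resistances are captured by random projections \cite{SS}, and the survival of nearest neighbours under such projections is controlled by counting points in shells \cite{IN}. The main work lies in the converse. We first show that recovery is impossible wherever the sample points pile up in $\RR^n$. This uses an exchange of two labels, a device familiar from planted matching. We then show that they pile up whenever \eqref{eq:zeta} diverges. This step is a weighted second moment argument in the spirit of Wiener's test (compare \cite{BPP}). It works on arbitrary networks because $R$ itself, and not only $\sqrt R$, is a metric.

Some questions remain. When balls of bounded radius are already very large, as for expanders or for fixed mass, our theorems locate the threshold only up to a constant factor. We do not treat dense networks. It would also be natural to seek the same criterion for non-Gaussian gradient fields.

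\section{Learning networks from the geometry of the sample}

To each vertex we attach the point
\[
Z_v:=(\bd X_1(v),\dots,\bd X_n(v))\in\RR^n .
\]
Then $Z_u-Z_v\sim\mathcal N(\bd0,R(u,v)\bd I_n)$, so adjacent vertices are placed close together. The question is how many other vertices land nearby by accident.

\subsection{Nearest neighbour lists}
For an integer $\ell\geq1$, let $\widehat N_\ell(v)$ consist of the $\ell$ vertices $u\ne v$ with the smallest values of $\|Z_u-Z_v\|$, or of all $u\ne v$ if $\ell\ge d$.

\subsection{Screening followed by regression}
Fix an integer $\Delta\ge2$. Form the candidate set
\[
C_v:=\{u\ne v:\|Z_u-Z_v\|^2\le2n\}.
\]
Let $\RSS_v(S)$ be the squared distance from $Z_v$ to the linear span of $\{Z_u:u\in S\}$. We define $\widehat N^\Delta(v)$ to be a minimiser of
\begin{equation}\label{eq:criterion}
\log\RSS_v(S)+\frac{|S|}{2\Delta^3}\qquad\text{over } S\subseteq C_v,\ |S|\le\Delta .
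\end{equation}
To estimate row $v$ of $\bd\Theta$, invert the matrix $(\langle Z_x,Z_y\rangle/n)$ indexed by $\widehat N^\Delta(v)\cup\{v\}$, take its row $v$, and extend by zeros. Call the result $(\widehat\Theta_{vu})_{u\in V}$. For fixed $\Delta$ the running time is polynomial in $n$ and $d$. The mass is not used.

\subsection{Arbitrary estimators}
An \emph{$\ell$-list estimator} is any rule, possibly randomised, that outputs for each vertex $v$ a set $\widehat N(v)$ of at most $\ell$ vertices. A lower bound for a single network must exclude the rule that has the answer built in. In all lower bounds, therefore, \emph{the vertices are relabelled by a uniformly random permutation before the estimator sees the data}. The estimator may know $\mu$ and the unlabelled weighted network. For exchangeable random graphs this relabelling changes nothing. For $U\subseteq V$ we put
\[
\hit(U):=\#\{v\in U:\widehat N(v)\cap N(v)\ne\emptyset\}.
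\]

\section{Theoretical guarantees}

Sparsity enters only locally. Let
\[
T_\Delta:=\{v\in V:\ \Theta_{uu}\le\Delta\text{ for all }u\in N(v)\cup\{v\}\}.
\]
A vertex in $T_\Delta$, and each of its neighbours, has at most $\Delta$ neighbours. The next two theorems hold for every network and every mass, with constants that depend on neither.

\subsection{A bounded number of samples}

\begin{theorem}\label{thm:fixed}
Fix $n\ge1$ and $\Delta\ge2$.

\noindent(i) There is $C=C(n,\Delta)$ such that, for all $v\in T_\Delta$ and $\ell\ge1$,
\[
\PP\bigl(N(v)\not\subseteq\widehat N_\ell(v)\bigr)\le C\bigl(\zeta_v(n)/\ell\bigr)^{2/(n+2)}.
\]

\noindent(ii) For all $\ell\ge1$ and $\eta>0$ there is $M=M(n,\Delta,\ell,\eta)$ such that every $\ell$-list estimator satisfies
\[
\EE\hit\bigl(\{v\in T_\Delta:\zeta_v(n)\ge M\}\bigr)\le\eta d .
\]
\end{theorem}

\subsection{A growing number of samples}

\begin{theorem}\label{thm:large}
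For $\Delta\ge2$ and $\eps>0$ there are $K_0,C,c>0$ such that the following hold for all $K\ge K_0$ and all $n$.

\noindent(i) If $v\in T_\Delta$ and $n\ge(1+\eps)\,2\delta_K(v)$, then for $x\in(0,1]$,
\[
\PP\Bigl(\widehat N^\Delta(v)\ne N(v)\ \text{ or }\ \max_u|\widehat\Theta_{vu}-\Theta_{vu}|>x\Bigr)\le C|B(v,K)|^\Delta e^{-cn}+Ce^{-cnx^2}.
\]

\noindent(ii) Every $\ell$-list estimator satisfies
\[
\EE\hit\bigl(\{v\in T_\Delta:2\delta_K(v)\ge(1+\eps)n\}\bigr)\le\bigl(2e^{-n/7}+\ell e^{-2n}\bigr)d .
\]
\end{theorem}

Since $\log|B(v,K)|\le\delta_K(v)\log K$, the first term in (i) is exponentially small once $n$ exceeds a constant multiple of $\delta_K(v)$. The two parts thus match up to a constant factor on every network. They match to leading order when $\log|B(v,K)|$ is small compared with $\delta_K(v)$.

\subsection{Thresholds for sequences of networks}
Consider a sequence of networks, possibly random, with no isolated vertices and with arbitrary masses. Let $o$ be a uniformly random vertex. We call the sequence \emph{sparse} if $\lim_{\Delta\to\infty}\liminf\PP(o\in T_\Delta)=1$. Here and below, unlabelled limits are taken along the sequence. We use three terms.
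\begin{itemize}
\item \emph{List recovery is possible} if for every $\eta>0$ there are $\ell$ and $\ell$-list estimators with $\liminf\PP(N(o)\subseteq\widehat N(o))\ge1-\eta$.
\item \emph{Recovery is almost exact} if $\lim_{\Delta\to\infty}\liminf\PP(\widehat N^\Delta(o)=N(o))=1$.
\item \emph{Nothing can be recovered} if $\PP(\widehat N(o)\cap N(o)\ne\emptyset)\to0$ for every fixed $\ell$ and all $\ell$-list estimators.
\end{itemize}

\begin{corollary}\label{cor:fixed}
For a sparse sequence and fixed $n$, list recovery is possible if and only if $\zeta_o(n)$ is tight. Nothing can be recovered if and only if $\zeta_o(n)\to\infty$ in probability.
\end{corollary}

\begin{corollary}\label{cor:large}
Consider a sparse sequence, deterministic numbers $\delta\to\infty$, and a fixed $\eps\in(0,1)$.

\noindent(i) Suppose that $\delta_K(o)\le(1+o_{\PP}(1))\delta$ and $\log|B(o,K)|=o_{\PP}(\delta)$ for every fixed $K$. Then recovery is almost exact for $n\ge(2+\eps)\delta$.

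\noindent(ii) Suppose that $\delta_K(o)\ge(1-o_{\PP}(1))\delta$ for every fixed $K$. Then nothing can be recovered for $n\le(2-\eps)\delta$.
\end{corollary}

Both corollaries follow by averaging the corresponding theorem over $o$ and then letting $\Delta\to\infty$. In Corollary~\ref{cor:large}(ii) one may take $n=\lfloor(2-\eps)\delta\rfloor\to\infty$, since an estimator can discard samples.

\begin{remark}
The transition is also visible in the Frobenius norm used in \cite{GMTG}. Suppose that $T_\Delta=V$ for a fixed $\Delta$. In the setting of Corollary~\ref{cor:large}(i), truncating the entries of $\widehat{\bd\Theta}$ to $[-\Delta,\Delta]$ gives $\EE\|\widehat{\bd\Theta}-\bd\Theta\|_F^2=o(d)$.

Suppose instead that nothing can be recovered. Let $\bar{\bd A}$ be the posterior mean of the weighted adjacency matrix $\bd A$. For $\beta>0$ the lists $\{x:\bar A_{vx}\ge\beta\}$ have length at most $\Delta/\beta$, so
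\[
\EE\|\bar{\bd A}\|_F^2=\EE\langle\bar{\bd A},\bd A\rangle\le\beta\Delta d+\Delta^2\,\EE\hit(V)=\beta\Delta d+o(d).
\]
Hence no estimator of $\bd A$ improves on the mean squared error of the zero matrix by more than $o(d)$.
\end{remark}

\section{Generative and geometric models}\label{sec:models}

We say that a sequence of networks \emph{needs exactly $n_*$ samples} if list recovery is possible for $n=n_*$ and nothing can be recovered for $n<n_*$.

\subsection{Erd\H{o}s--R\'enyi random graphs}
As the giant component emerges, its sample complexity climbs through the integers $5,6,7,\dots$ towards the logarithm of its size.

\begin{theorem}\label{thm:er}
Let $G$ be the largest component of $G(m,(1+\gamma)/m)$, with unit weights and $\mu\le m^{-2}$, where $\gamma\to0$ and $\gamma^3m\to\infty$.

\noindent(i) For fixed $n$, list recovery is possible if $m\gamma^{1+n/2}$ is bounded, and nothing can be recovered if it tends to infinity. In particular, if $\gamma=m^{-a}$ with $0<a<1/3$, then $G$ needs exactly $\lceil2/a\rceil-2$ samples.

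\noindent(ii) If $\gamma=m^{-o(1)}$ and $\eps\in(0,1)$, then recovery is almost exact for $n\ge(2+\eps)\log m/\log(1/\gamma)$, and nothing can be recovered for $n\le(2-\eps)\log m/\log(1/\gamma)$.
\end{theorem}

\subsection{Paths and random trees}

\begin{theorem}\label{thm:trees}
With unit weights, the path on $d$ vertices with $\mu=d^{-a}$, $a>0$, needs exactly $\max\{3,\lceil4/a\rceil\}$ samples. A uniformly random labelled tree on $d$ vertices with $\mu\le d^{-2}$ needs exactly $5$ samples.
\end{theorem}

For small mass, the path at $n=2$ and the tree at $n=4$ are critical: the volume grows like $r^{n/2}$. These cases require the full strength of Theorem~\ref{thm:fixed}(ii).

\subsection{Planar networks}

\begin{theorem}\label{thm:planar}
Suppose that $\xi:=\min\{d,1/\mu\}\to\infty$, and fix $\eps\in(0,1)$. For every sequence of connected planar networks with bounded weighted degrees, recovery is almost exact when
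\[
n\ge(2+\eps)\frac{\log d}{\log\log\xi}.
\]
For the $\sqrt d\times\sqrt d$ grid with unit weights, nothing can be recovered when $n\le(2-\eps)\log d/\log\log\xi$.
\end{theorem}

\section{Detailed proofs of theoretical results}

\subsection{Preliminaries}
We use the standard Chernoff bounds
\begin{equation}\label{eq:chi}
\PP(\chi_n^2\le tn)\le(et)^{n/2}\quad(t>0),\qquad \PP(\chi^2_n>2n)\le e^{-n/7}.
\end{equation}

We also use Vitali's covering argument in the following form. Given balls $B(v,r_v)$, $v\in U$, scan them in order of decreasing radius, and keep each one that is disjoint from those already kept. The kept balls $B(v_j,r_j)$ are disjoint, and $U\subseteq\bigcup_jB(v_j,2r_j)$.

\begin{lemma}\label{lem:three}
Let $r=R(u,v)$ and $r'=R(u',v)$, with $0<r\le r'$. Then
\[
\Var\bigl(\bd X(u')-\bd X(v)\,\big|\,\bd X(u)-\bd X(v)\bigr)\ge\max\{r'-r,\ R(u,u')/2\}.
\]
\end{lemma}

\begin{proof}
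The two increments have covariance $q=(r+r'-R(u,u'))/2$. The triangle inequality for $R$ gives $0\le q\le r$. The conditional variance is therefore $r'-q^2/r\ge r'-q$. Finally, $r'-q\ge r'-r$, and $r'-q=(r'-r+R(u,u'))/2\ge R(u,u')/2$.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(i)]
Put $\eta=(\zeta_v(n)/\ell)^{2/(n+2)}$, which we may assume is at most $1$. Call $u$ \emph{close} if $\|Z_u-Z_v\|^2\le n\Delta/\eta$. By Markov's inequality, all neighbours of $v$ are close with probability at least $1-\eta$. By \eqref{eq:chi},
\[
\PP(u\text{ is close})\le(2e\Delta/\eta)^{n/2}(1+R(u,v))^{-n/2};
\]
for $R(u,v)<1$ this is trivial. So more than $\ell$ vertices are close with probability at most $(2e\Delta/\eta)^{n/2}\zeta_v(n)/\ell=(2e\Delta)^{n/2}\eta$. Outside these two events, $N(v)\subseteq\widehat N_\ell(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}(i)]
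By enlarging $C$ we may assume that $n$ is large in terms of $\Delta$.

\emph{Screening.} By \eqref{eq:chi}, $N(v)\subseteq C_v$ except with probability $\Delta e^{-n/7}$. The shell $2^jK<R(u,v)\le2^{j+1}K$ contains at most $(2^{j+1}K)^{n/(2+2\eps)}$ vertices. Each lies in $C_v$ with probability at most $(2e/(2^jK))^{n/2}$. Hence
\[
\PP\bigl(C_v\not\subseteq B(v,K)\bigr)\le\sum_{j\ge0}\Bigl(4e\,(2^jK)^{-\eps/(1+\eps)}\Bigr)^{n/2}\le Ce^{-n},
\]
provided $4eK_0^{-\eps/(1+\eps)}\le e^{-2}$.

\emph{Selection.} For $S\not\ni v$ let $\sigma^2(S)$ be the variance of $\bd X(v)$ given the field on $S$. If $S\supseteq N(v)$, then $\sigma^2(S)=1/\Theta_{vv}$. If $S$ misses a neighbour $y$, we condition on all of $V\setminus\{v,y\}$ and obtain, as in \cite[Lemma 1]{KKMM},
\[
\sigma^2(S)\ge\frac{\Theta_{yy}}{\Theta_{vv}\Theta_{yy}-w_{vy}^2}\ge\frac{e^{1/\Delta^2}}{\Theta_{vv}} .
\]
Put $\lambda=1/(2\Delta^3)$. Since $|N(v)|\le\Delta$, the function $\log\sigma^2(S)+\lambda|S|$ is smaller by at least $\lambda$ at $N(v)$ than at any other set.

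For fixed $S$, the ratio $\RSS_v(S)/\sigma^2(S)$ has the $\chi^2_{n-|S|}$ law. So for $|S|\le\Delta$,
\[
\PP\Bigl(\Bigl|\log\frac{\RSS_v(S)}{n\sigma^2(S)}\Bigr|\ge\frac\lambda2\Bigr)\le Ce^{-cn}.
\]
There are at most $|B(v,K)|^\Delta$ such subsets of the deterministic set $B(v,K)\setminus\{v\}$. If none of these deviations occurs and $N(v)\subseteq C_v\subseteq B(v,K)$, then $N(v)$ is the unique minimiser of \eqref{eq:criterion}.

\emph{Weights.} Let $J=N(v)\cup\{v\}$. The matrix $(\bd\Sigma_{JJ})^{-1}$ is the Schur complement of $\bd\Theta$ onto $J$. Its row $v$ agrees with that of $\bd\Theta$, and its norm is at most $\|\bd\Theta_{JJ}\|_2\le2\Delta$. Since $|J|\le\Delta+1$, for $t\le1/2$ the sample covariance on $J$ lies between $(1-t)\bd\Sigma_{JJ}$ and $(1+t)\bd\Sigma_{JJ}$, except with probability $Ce^{-cnt^2}$. On this event the two inverses differ in norm by at most $4\Delta t$. Take $t=x/(4\Delta)$.
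\end{proof}

\subsection{Exchanging two labels}
Partition $\RR^n$ into a grid of half-open cubes of side $\rho:=\Delta^{-1/2}$, which we call \emph{cells}. A set $U\subseteq V$ \emph{occupies} the cells that contain some $Z_v$ with $v\in U$. For $t\ge2$ put
\[
\tau_t:=\PP(\chi_n^2>tn),\qquad \Lambda_t:=2\Delta\ell\,e^{(2\sqrt t+2)n}.
\]

\begin{proposition}\label{prop:swap}
Let $U\subseteq T_\Delta$ be a set determined by $Z$ that always occupies at most $\theta d$ cells. Then every $\ell$-list estimator satisfies $\EE\hit(U)\le(\tau_t+\Lambda_t\sqrt\theta)\,d$.
\end{proposition}

\begin{proof}
We may assume $0<\theta\le1$. Let $f_{v,x}(z)=\PP(x\in\widehat N(v)\mid Z=z)$, where the probability includes the random relabelling and vertices carry their true names. Let $z^{uv}$ be $z$ with the points $z_u$ and $z_v$ exchanged. Because the relabelling is uniform, $f_{u,x}(z^{uv})=f_{v,x}(z)$ for $x\notin\{u,v\}$. Writing $\varphi$ for the density of $Z$ and changing variables, we get
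\begin{equation}\label{eq:swap}
\EE f_{u,x}(Z)=\EE\Bigl[f_{v,x}(Z)\,\frac{\varphi(Z^{uv})}{\varphi(Z)}\Bigr].
\end{equation}

Let $D_v=\sum_y\Theta_{vy}Z_y$, which has law $\mathcal N(\bd0,\Theta_{vv}\bd I_n)$. Call $v\in T_\Delta$ \emph{calm} if $\|D_v\|^2\le tn\Delta$. Each $v\in T_\Delta$ is calm with probability at least $1-\tau_t$. Suppose that $u$ and $v$ are calm and lie in the same cell. Then $a=Z_u-Z_v$ satisfies $\|a\|^2\le n/\Delta$. Expanding the quadratic form in $\varphi$ gives
\begin{equation}\label{eq:ratio}
\log\frac{\varphi(Z)}{\varphi(Z^{uv})}=\langle a,D_v-D_u\rangle+\frac{\|a\|^2}2(\Theta_{uu}+\Theta_{vv}-2\Theta_{uv})\le(2\sqrt t+2)n .
\end{equation}

Put $b=\theta^{-1/2}$. Let $U^*$ be the set of calm vertices whose cell contains at least $b+1$ calm vertices. Sum \eqref{eq:swap} over $v\in T_\Delta$, $x\in N(v)$ and $u\ne x$. Each pair $(u,x)$ occurs at most $\Delta$ times, and $\sum_xf_{u,x}\le\ell$. So the left sides add up to at most $\Delta\ell d$. On the right, for each $v\in U^*$ and $x\in N(v)$ there are at least $b$ choices of $u$ for which \eqref{eq:ratio} holds. Therefore
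\[
\Delta\ell d\ \ge\ b\,e^{-(2\sqrt t+2)n}\,\EE\sum_{v\in U^*}\sum_{x\in N(v)}f_{v,x}(Z)\ \ge\ b\,e^{-(2\sqrt t+2)n}\,\EE\hit(U^*).
\]
Thus $\EE\hit(U^*)\le\frac12\Lambda_t\sqrt\theta\,d$. The calm vertices of $U\setminus U^*$ number at most $(b+1)\theta d\le2\sqrt\theta\,d\le\frac12\Lambda_t\sqrt\theta\,d$. The vertices of $U$ that are not calm number at most $\tau_td$ in expectation.
\end{proof}

\subsection{Crowded vertices and the proof of Theorem~\ref{thm:large}(ii)}
Call $v$ \emph{$A$-crowded} if $|B(v,r)|\ge Ar^{n/2}$ for some $r\ge1$.

\begin{proposition}\label{prop:crowded}
Let $U$ be the set of $A$-crowded vertices in $T_\Delta$. For $t\ge2$, every $\ell$-list estimator satisfies
\[
\EE\hit(U)\le\bigl(2\tau_t+\Lambda_t(77t\Delta)^{n/4}A^{-1/2}\bigr)d .
\]
\end{proposition}

\begin{proof}
Apply Vitali's argument to balls witnessing that the vertices of $U$ are crowded. Disjointness gives $\sum_jr_j^{n/2}\le d/A$. Assign to each $v\in U$ an index $j$ with $R(v,v_j)\le2r_j$. Let $U'$ be the set of $v\in U$ with $\|Z_v-Z_{v_j}\|^2\le2tnr_j$ for this index. Then $\EE|U\setminus U'|\le\tau_td$.

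A cell that meets a Euclidean ball of radius $\sqrt{2tnr_j}$ lies in the concentric ball of radius $\frac32\sqrt{2tnr_j}$. A ball of radius $\sqrt{ns}$ in $\RR^n$ has volume at most $(2\pi es)^{n/2}$. So $U'$ occupies at most
\[
\sum_j(9\pi e\,t\Delta r_j)^{n/2}\le(77t\Delta)^{n/2}d/A
\]
cells. Apply Proposition~\ref{prop:swap} to $U'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}(ii)]
If $2\delta_K(v)\ge(1+\eps)n$, then $v$ is $K^{\eps n/2}$-crowded. Apply Proposition~\ref{prop:crowded} with $t=2$. We have $\tau_2\le e^{-n/7}$. The second term is at most $\ell\bigl(2\Delta e^5(154\Delta K^{-\eps})^{1/4}\bigr)^n$, which is at most $\ell e^{-2n}$ when $K_0$ is large.
\end{proof}

\subsection{Slow divergence and the proof of Theorem~\ref{thm:fixed}(ii)}
The sum $\zeta_v(n)$ can be large although no single scale is crowded. The next proposition shows that the points pile up in this case too. Let
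\[
Y_v:=\#\{u\in V:\|Z_u-Z_v\|\le\rho\}.
\]

\begin{proposition}\label{prop:wiener}
Given $n,\Delta$, numbers $A,b\ge1$ and $\eta\in(0,1)$, there is $M$ such that, in every network, the set
\[
U:=\{v\in V:\ v\text{ is not $A$-crowded},\ \ \zeta_v(n)\ge M,\ \ \PP(Y_v<b)>\eta\}
\]
has at most $\eta d$ elements.
\end{proposition}

\begin{proof}
Suppose that $|U|>\eta d$. We shall find $v\in U$ with $\PP(Y_v<b)\le\eta$, which is a contradiction. Fix $Q\ge2$ with
\begin{equation}\label{eq:Q}
(1-1/Q)^{-n/2}e^{1/(2Q)}\le1+\eta/8 .
\end{equation}
The constants $c,C$ in this proof depend only on $n,\Delta,A,\eta$. Put
\[
g(u,v)=(1+R(u,v))^{-n/2},\qquad S(u,r)=\sum_{v\in U\cap B(u,r)}g(u,v).
\]
Note that $S(u,r)\ge1$ for $u\in U$.

\medskip
\emph{Step 1: the sum remains large when restricted to $U$.}
Call $u\in U$ \emph{thin} if $|U\cap B(u,2r)|<\frac\eta2|B(u,r)|$ for some $r\ge0$. By Vitali's argument, the number of thin vertices is at most
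\[
\sum_j|U\cap B(u_j,2r_j)|\le\frac\eta2\sum_j|B(u_j,r_j)|\le\frac{\eta d}2<\frac{|U|}2 .
\]
If $u\in U$ is not thin, then
\begin{align*}
S(u,\infty)&=\int_0^\infty\frac n2\,\frac{|U\cap B(u,r)|}{(1+r)^{n/2+1}}\,\mathrm dr\ \ge\ \frac\eta2\int_0^\infty\frac n2\,\frac{|B(u,r/2)|}{(1+r)^{n/2+1}}\,\mathrm dr\\
&=\frac\eta2\sum_{v\in V}(1+2R(u,v))^{-n/2}\ \ge\ cM .
\end{align*}

\medskip
\emph{Step 2: choice of $v$.}
For $u,v\in U$ with $R(u,v)\ge1$ define
\[
a(u,v):=\frac1{S(u,\,2Q\,R(u,v))}\le1,
\]
and put $a(u,v)=0$ for all other pairs. Fix $u\in U$. List the vertices of $U$ with $R(u,\cdot)\ge1$ as $v_1,\dots,v_k$, in order of increasing resistance from $u$. Put $A'=A(2Q)^{n/2}$ and $s_i=2A'+\sum_{j\le i}g(u,v_j)$.

Let $r=R(u,v_i)$. Since $u$ is not $A$-crowded, the terms of $S(u,2Qr)$ at resistance less than $1$ contribute at most $A$. Those at resistance in $[r,2Qr]$ contribute at most $A(2Qr)^{n/2}r^{-n/2}=A'$. The other terms come from $v_1,\dots,v_{i-1}$. Hence $S(u,2Qr)\le s_{i-1}$, and
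\[
\sum_{v\in U}a(u,v)g(u,v)\ge\sum_{i=1}^k\frac{s_i-s_{i-1}}{s_{i-1}}\ge\log\frac{s_k}{s_0}\ge\log\frac{S(u,\infty)}{2A'} .
\]
The left side is always nonnegative. By Step 1 it is at least $\log(cM)$ for at least half of the vertices $u\in U$. Summing over $u$ and exchanging the order of summation, we find $v\in U$ with
\begin{equation}\label{eq:W}
\sum_{u\in U}a(u,v)g(u,v)\ge\tfrac12\log(cM).
\end{equation}

\medskip
\emph{Step 3: the second moment.}
Fix this $v$. From now on $u$ and $u'$ range over the vertices of $U$ at resistance at least $1$ from $v$. Write $a_u=a(u,v)$ and $r_u=R(u,v)$. Let $I_u$ be the indicator of $\|Z_u-Z_v\|\le\rho$, let $p_u=\EE I_u$, and put
\[
F=\sum_ua_uI_u\le Y_v .
\]
If $\omega$ is the volume of a ball of radius $\rho\le1$ in $\RR^n$, then
\begin{equation}\label{eq:pu}
\omega(2\pi r_u)^{-n/2}e^{-1/(2r_u)}\le p_u\le\omega(2\pi r_u)^{-n/2}.
\end{equation}
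By \eqref{eq:W}, it follows that $\EE F\ge c\log(cM)$.

Consider a pair with $r_u\le r_{u'}$, and let $\sigma^2$ be the conditional variance in Lemma~\ref{lem:three}. Bounding the conditional density of $Z_{u'}-Z_v$ by its maximum gives
\[
\EE I_uI_{u'}\le p_u\min\{1,\ \omega(2\pi\sigma^2)^{-n/2}\}.
\]
If $r_{u'}>Qr_u$, then $\sigma^2\ge(1-1/Q)r_{u'}$ and $r_{u'}>Q$. By \eqref{eq:Q} and \eqref{eq:pu},
\[
\EE I_uI_{u'}\le(1+\eta/8)\,p_up_{u'} .
\]

Call the remaining pairs, those with $1/Q\le r_{u'}/r_u\le Q$, \emph{comparable}. They include the diagonal. For these we use $\sigma^2\ge R(u,u')/2$, together with the fact that $p_u$ and $p_{u'}$ agree up to a constant factor. This gives the symmetric bound
\[
\EE I_uI_{u'}\le C\min\{p_u,p_{u'}\}\,g(u,u').
\]
A comparable pair satisfies $R(u,u')\le r_u+r_{u'}\le2Qr_u$. Using $2a_ua_{u'}\le a_u^2+a_{u'}^2$, we obtain
\[
\sum_{\text{comparable}}a_ua_{u'}\,\EE I_uI_{u'}\le C\sum_ua_u^2\,p_u\,S(u,2Qr_u)=C\,\EE F .
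\]

Therefore $\Var F\le\frac\eta8(\EE F)^2+C\,\EE F$. By Chebyshev's inequality,
\[
\PP\bigl(F<\tfrac12\EE F\bigr)\le\frac\eta2+\frac{4C}{\EE F}.
\]
For large $M$ the right side is at most $\eta$, and $\frac12\EE F\ge b$. Then $\PP(Y_v<b)\le\eta$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(ii)]
Assume $\eta\le1/2$ and take $t=1/\eta$, so that $\tau_t\le\eta$. Put
\[
\theta=(\eta/\Lambda_t)^2,\qquad A=(77t\Delta)^{n/2}/\theta,\qquad b=9^n/\theta,
\]
and let $M$ be given by Proposition~\ref{prop:wiener}. We split the vertices $v\in T_\Delta$ with $\zeta_v(n)\ge M$ into three classes.

The $A$-crowded vertices contribute at most $3\eta d$ expected hits, by Proposition~\ref{prop:crowded}. The vertices that are not $A$-crowded and have $Y_v<b$ number at most $2\eta d$ in expectation, by Proposition~\ref{prop:wiener}.

For each remaining vertex, $Y_v\ge b$. So one of the $3^n$ cells in the block centred at its own cell contains at least $b/3^n$ points. There are at most $3^nd/b$ such cells, and hence the remaining vertices occupy at most $9^nd/b=\theta d$ cells. By Proposition~\ref{prop:swap} they contribute at most $2\eta d$.

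The total is at most $7\eta d$. Replacing $\eta$ by $\eta/7$ completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:trees} and~\ref{thm:planar}}
Let $R_0$ be the effective resistance at mass zero. We need three elementary facts.

First, a connected network has spectral gap at least $d^{-2}$. Hence
\begin{equation}\label{eq:massless}
R_0/2\le R\le R_0\qquad\text{if }\mu\le d^{-2}.
\end{equation}
Second, by the Cauchy--Schwarz inequality, every nonzero $\phi\in\RR^V$ satisfies
\begin{equation}\label{eq:dirichlet}
R(u,v)\ge(\phi(u)-\phi(v))^2/\phi^\top\bd\Theta\phi .
\end{equation}
Third, $R(u,v)\le2\Sigma_{uu}+2\Sigma_{vv}$, and for every set $S\subseteq V$ containing $v$,
\begin{equation}\label{eq:ground}
\Sigma_{vv}\le2\max_{u\in S}R(u,v)+\frac2{\mu|S|}.
\end{equation}
Indeed, $\Sigma_{vv}$ is the maximum of $\phi(v)^2$ subject to $\phi^\top\bd\Theta\phi=1$. For such $\phi$, some $u\in S$ has $\phi(u)^2\le1/(\mu|S|)$, and \eqref{eq:dirichlet} bounds $(\phi(v)-\phi(u))^2$.

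\begin{proof}[Proof of Theorem~\ref{thm:trees}]
On the path, two vertices at distance $j\ge1$ have $R\asymp\min\{j,\mu^{-1/2}\}$. The upper bound follows from $R\le j$ and, when $\mu^{-1/2}<d$, from \eqref{eq:ground} with an interval of length $\lceil\mu^{-1/2}\rceil$. The lower bound follows from \eqref{eq:dirichlet} with a tent function of half-width $\min\{j,\lceil\mu^{-1/2}\rceil\}$. Hence
\[
\zeta_v(n)\asymp\sum_{j=1}^dj^{-n/2}+d\mu^{n/4}.
\]
This is bounded if $n\ge3$ and $an\ge4$, and diverges otherwise. Corollary~\ref{cor:fixed} gives the first claim.

A given path with $j$ edges lies in $(j+1)d^{d-j-2}$ of the $d^{d-2}$ labelled trees. So the expected number of vertices at distance $j$ from $o$ is at most $j+1$. The sequence is therefore sparse, and $\EE\zeta_o(5)$ is bounded by \eqref{eq:massless}.

For $n=4$ we use Grimmett's theorem \cite{Gri}: the tree seen from $o$ converges locally to an infinite ray, with an independent Poisson$(1)$ Galton--Watson tree attached to each of its vertices. For $i\ge1$ let $W_i$ be the total size of generations $0,\dots,i-1$ of the tree attached at distance $i$. Generation $j$ has mean $1$ and second moment $j+1$, so $\EE W_i=i$ and $\EE W_i^2\le i^3$. Since $\min\{x,1\}\ge x-x^2/4$,
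\[
\EE\min\{W_i/i^2,1\}\ge\frac3{4i}.
\]
By independence, $\sum_iW_i/i^2=\infty$ almost surely. The vertices counted by $W_i$ are at distance less than $2i$ from the root, and $R$ is at most the graph distance. Hence $\zeta_o(4)\to\infty$ in probability. The same follows for $n<4$, and Corollary~\ref{cor:fixed} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
We use the following result of Gurel-Gurevich and Nachmias \cite[Lemma 3.6]{GGN}. For each $\Delta$ there is $c>0$ such that, in any finite planar graph with degrees at most $\Delta$ and for any $k\ge2$, the following holds with probability at least $1-c^{-1}k^{-1/3}\log k$. There is a set $S\ni o$ with $|S|\le k/c$ such that the unit-weight resistance from $o$ to $V\setminus S$ is at least $c\log k$.

On this event there is $\phi:V\to[0,1]$, equal to $1$ at $o$ and to $0$ off $S$, with
\[
\phi^\top\bd\Theta\phi\le\frac{\Delta}{c\log k}+\frac{\mu k}c .
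\]
If $k\le\sqrt\xi$, then $\mu k\le1/\log k$. By \eqref{eq:dirichlet}, every $u\notin S$ then has $R(o,u)\ge c\log k/(\Delta+1)$.

Apply this with $k=2^j\le\sqrt\xi$. The exceptional probabilities are summable in $j$. So there are constants $C_1,c_1>0$ and a tight sequence of random variables $\Xi\ge1$ such that, with probability tending to one,
\[
|B(o,r)|\le\Xi\,e^{C_1r}\qquad\text{for all }r\le c_1\log\xi .
\]
We may take $c_1\le1/C_1$. The function $r/\log r$ increases for $r\ge e$. Using $|B(o,r)|\le d$ for $r>c_1\log\xi$, and $\xi\le d$, we obtain
\[
\delta_K(o)\le\log\Xi+\frac{\log d}{\log(c_1\log\xi)}.
\]
Also $|B(o,K)|$ is tight. So Corollary~\ref{cor:large}(i) applies with $\delta=\log d/\log\log\xi$.

In a square of side $s\ge2$ of the grid, all resistances are at most $C\log s$ \cite{LP}. If $\xi=d$, this gives $R\le C\log\xi$ for all pairs. If $\xi=1/\mu$, the same bound follows from \eqref{eq:ground} with a square of side $\lceil\mu^{-1/2}\rceil$. Thus eventually $\delta_K(v)\ge\log d/\log(C\log\xi)$ for every $v$, and Corollary~\ref{cor:large}(ii) applies.
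\end{proof}

\subsection{Proof of Theorem~\ref{thm:er}}
With high probability the largest component has $d=(2+o(1))\gamma m$ vertices \cite{Luc}. The following lemma contains all the geometry that we need.

\begin{lemma}\label{lem:er}
The networks of Theorem~\ref{thm:er} form a sparse sequence. There is a tight sequence $\Xi\ge1$ such that, with high probability,
\[
|B(o,r)|\le\Xi\,r^{9/4}\quad\text{for }1\le r\le\frac1{\Xi\gamma},\qquad\text{and}\qquad|B(o,\Xi/\gamma)|\ge\frac d2 .
\]
\end{lemma}

\begin{proof}
\emph{Small radii.} Let $p=(1+\gamma)/m$ and $h=\lfloor1/\gamma\rfloor$. Let $\mathcal C(1)$ be the component of vertex $1$ in $G(m,p)$. For any property $\mathcal E$ of a rooted graph, symmetry gives
\begin{equation}\label{eq:root}
\PP(\mathcal E\text{ holds at }o)\le o(1)+\gamma^{-1}\,\PP\bigl(\mathcal E\text{ holds at }1,\ |\mathcal C(1)|\ge\gamma m\bigr).
\end{equation}

The breadth-first tree from vertex $1$ embeds in a Galton--Watson tree with $\mathrm{Bin}(m,p)$ offspring. Let $H_j$ be the generation sizes of the latter, and let $q_j=\PP(H_j>0)$. For $j\le h$,
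\[
\EE H_j\le e,\qquad \EE H_j^2\le C(j+1),\qquad q_j\le C/(j+1).
\]
For the last bound, note that $q_{j+1}=1-(1-pq_j)^m\le(1+\gamma)q_j-q_j^2/4$ for large $m$. Hence $1/q_{j+1}\ge1/((1+\gamma)q_j)+c$, and we iterate.

Two events have probability $O(\gamma^{-2}/m)=o(\gamma)$, and are therefore negligible in \eqref{eq:root}.
\begin{itemize}
\item The first is that $H_h=0$ while $|\mathcal C(1)|\ge\gamma m$. This forces $\sum_{j\le h}H_j\ge\gamma m$, and Markov's inequality applies.
\item The second is that the graph ball of radius $h$ contains a cycle. Given the breadth-first tree, an extra edge can only join equal or consecutive generations, and is present with probability at most $p$. The expected number of extra edges is at most $p\sum_{j=1}^h\EE(H_{j-1}+H_j)^2\le Ch^2/m$.
\end{itemize}

Let $\Xi_1=\sum_{j\le h}H_j(1+j)^{-9/4}$. Let $\Xi_2$ be the number of vertices in generation $\lfloor h/2\rfloor$ that have a descendant in generation $h$. Then $\EE\,\Xi_2\le C\gamma$. Moreover,
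\[
\EE[H_j;\,H_h>0]\le C(j+1)\gamma\qquad(j\le h).
\]
For $j\le h/2$ this holds because the left side is at most $q_{h-j}\EE H_j^2$, and for $j>h/2$ because it is at most $e$. Hence $\EE[\Xi_1;\,H_h>0]\le C\gamma$.

By \eqref{eq:root}, the graph ball of radius $h$ about $o$ is a tree with high probability, and the quantities $\Xi_1,\Xi_2$ computed for this tree are tight. In particular the sequence is sparse.

We now bound resistances by counting lanes, as in \cite{NP}. Let $u$ be at graph distance $j$ from $o$, and let $1\le i\le\min\{j,\lfloor h/2\rfloor\}$. Consider the edges between generations $i-1$ and $i$ that lead to $u$ or to generation $h$. They separate $o$ from $u$, and there are at most $\Xi_2+1$ of them. The Nash-Williams inequality \cite{LP} and \eqref{eq:massless} give
\[
R(o,u)\ge\frac{\min\{j,\lfloor h/2\rfloor\}}{2(\Xi_2+1)} .
\]
The graph ball of radius $j\le h$ has at most $\Xi_1(1+j)^{9/4}$ vertices. The first bound of the lemma follows.

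\medskip
\emph{Large radii.} We use the structure theorem of Ding, Kim, Lubetzky and Peres \cite[Theorem 2]{DKLP}. It states that any property holding with high probability in the following model also holds with high probability for $G$. Let $\nu<1$ satisfy $\nu e^{-\nu}=(1+\gamma)e^{-(1+\gamma)}$, so that $1-\nu\sim\gamma$.
\begin{enumerate}
\item Draw a kernel $\mathcal K$, which is a random multigraph with truncated Poisson degrees, all at least $3$. With high probability it has $\Theta(\gamma^3m)$ edges.
\item Replace each edge $e$ by a path of length $\lambda_e$, where the $\lambda_e$ are independent and geometric with mean $1/(1-\nu)$.
\item Attach an independent Poisson$(\nu)$ Galton--Watson tree to each vertex.
\end{enumerate}
With high probability the conductance of $\mathcal K$ is bounded below by an absolute constant \cite{BKW,DLP}. By Cheeger's inequality, all resistances in $\mathcal K$ are then at most $C$. We condition on such a kernel.

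Assign each kernel vertex to one of its edges. Let $P_e$ be the union of the trees rooted at the inner vertices of the path $e$ and at the endpoints assigned to $e$. A single tree has mean size $O(\gamma^{-1})$, mean squared size $O(\gamma^{-3})$, and mean total depth $\sum_jj\nu^j=O(\gamma^{-2})$. Hence
\[
\EE\sum_e|P_e|^2\le C\gamma^3m\cdot\gamma^{-4}=o(\gamma^2m^2).
\]

For $e\ne e'$, let $\vartheta$ be the unit current flow in $\mathcal K$ from an endpoint of $e$ to an endpoint of $e'$, or zero if these coincide. Then $\sum_f\vartheta(f)^2\le C$. For $u\in P_e$ and $u'\in P_{e'}$, the triangle inequality and Thomson's principle give
\[
R_0(u,u')\le\mathrm{depth}(u)+\mathrm{depth}(u')+\lambda_e+\lambda_{e'}+\sum_f\vartheta(f)^2\lambda_f .
\]
Condition on the lengths and use $\EE\lambda_e^3\le C\gamma^{-3}$. We find that the sum of $R_0$ over $P_e\times P_{e'}$ has expectation at most $C\gamma^{-5}$. Summing over all $e\ne e'$ gives at most $C\gamma^2m^2/\gamma$.

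Thus for every sequence $x\to\infty$, only $o(\gamma^2m^2)$ pairs have $R_0>x/\gamma$, with high probability. This statement transfers to $G$. It says that $\gamma R(o,o')$ is tight for independent uniform vertices $o,o'$. The second bound follows, because $\PP(|B(o,r)|<d/2)\le2\,\PP(R(o,o')>r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:er}]
(i) By Lemma~\ref{lem:er}, $\zeta_o(n)\ge\frac d2(1+\Xi/\gamma)^{-n/2}$ with high probability. This diverges if $m\gamma^{1+n/2}\to\infty$. If instead $m\gamma^{1+n/2}$ is bounded, then $n\ge5$, because $\gamma^3m\to\infty$. Since $n/2>9/4$, summing over dyadic shells gives
\[
\zeta_o(n)\le C\,\Xi+d\,(\Xi\gamma)^{n/2},
\]
which is tight. Corollary~\ref{cor:fixed} gives both claims. For $\gamma=m^{-a}$, boundedness of $m\gamma^{1+n/2}$ is equivalent to $n\ge2/a-2$.

(ii) By Lemma~\ref{lem:er}, for fixed $K$ the volume $|B(o,K)|$ is tight, and with high probability
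\[
\frac{\log(d/2)}{\log(\Xi/\gamma)}\le\delta_K(o)\le\log\Xi+\frac94+\frac{\log d}{\log(1/(\Xi\gamma))}.
\]
When $\gamma=m^{-o(1)}$, both sides equal $(1+o_{\PP}(1))\delta$ with $\delta=\log m/\log(1/\gamma)\to\infty$. Corollary~\ref{cor:large} completes the proof.
\end{proof}

\end{document}
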